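\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Near}{\mathsf{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RG}{\textsc{ReGuidance}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}

\title{A Carath\'eodory Theorem for Diffusion Guidance:\\ Reward and Realism of Jacobian-Free \RG{} on Arbitrary Bounded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
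\maketitle

\begin{abstract}
Posterior sampling with a diffusion prior is intractable in general. Karan, Shah and Chen proposed to ask instead for outputs that are realistic and have high reward, and proved such guarantees for their wrapper \RG{} on two Gaussian mixtures.

We prove reward and realism guarantees for every prior with bounded support and every set of $m$ linear measurements, assuming an exact denoiser. They hold for a variant of the wrapper that omits the denoiser's Jacobian, slightly perturbs the latent, and stops at a random step. After polynomially many steps the output, in expectation, fits the measurements almost as well as a typical ground truth does, and is close to a convex combination of at most $m+1$ data points. For priors with independent patches, it is close to a data point outside at most $m$ patches.

For a finite data set in general position and all but finitely many guidance strengths, we determine exactly what the guided ODE computes. Its positive-probability outputs are the local minimizers of the reconstruction loss plus an explicit penalty that vanishes precisely on the data. We also show that the number of defective patches is optimal up to a constant factor unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and that diffusion posterior sampling, which keeps the Jacobian, can blend arbitrarily many points under a single measurement.
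\end{abstract}

\section{Introduction}

A pretrained diffusion model for a distribution $q$ on $\R^d$ can be used to reconstruct a signal from measurements $y\approx Ax$, where $A\in\R^{m\times d}$. Training-free methods do this by adding a term to the sampler that pulls the denoised estimate toward agreement with $y$ \cite{DPS,DDNM,MPGD}. They are usually derived as approximate posterior samplers, but posterior sampling is intractable in general \cite{GJP,BH,MRR1}. This leaves open what they do accomplish.

Karan, Shah and Chen \cite{KSC} suggested judging the output on two separate counts: its \emph{reward}, meaning small $\norm{Ax-y}$, and its \emph{realism}, meaning proximity to the data. Their wrapper \RG{} maps a candidate reconstruction to its latent and runs diffusion posterior sampling (DPS) from there. They prove a reward guarantee for inpainting a Gaussian mixture on the hypercube. They prove a realism guarantee for a two-component mixture and one measurement, after replacing the denoiser's Jacobian by a scalar. They ask for extensions to richer distributions.

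\paragraph{Hard inverse problems.} The regime of interest in \cite{KSC} is $m\ll d$, where many data points fit $y$ and recovery theorems do not apply. Even there, finding a data point that fits $y$ is NP-hard (Proposition~\ref{prop:hard}), so an efficient method must sometimes leave the data. The question is how far. We show that for Jacobian-free guidance the defect has \emph{at most one dimension per measurement}, for any bounded data.

\subsection{Our contributions}

All results assume an exact denoiser. The positive results concern Jacobian-free guidance of constant strength $\rho$, defined in Section~\ref{sec:alg}. A \emph{blend} of data points is a convex combination of them.

\medskip\noindent\textbf{1. Reward and realism for every bounded prior:} Start from any candidate, perturb its latent slightly, and run polynomially many guided DDIM steps with a random stopping time. In expectation, the reconstruction loss is nearly that of a typical ground truth (Theorem~\ref{thm:reward}), and the denoising posterior lies close to an affine subspace of dimension $m$ (Theorem~\ref{thm:realism}). The output is therefore close to a blend of $m+1$ data points. No smoothness, convexity or separation is assumed of the prior, and no incoherence is assumed of $A$.

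\medskip\noindent\textbf{2. What guidance computes:} For a finite data set $S$, let $\mathcal V(x)$ be the least total variance of a distribution on $S$ with mean $x$. Under a general position condition and for all but finitely many $\rho$, the positive-probability outputs of the guided ODE are exactly the local minimizers of
\[
F(x)=\mathcal V(x)+\rho\norm{Ax-y}^2
\]
(Theorem~\ref{thm:finite}). The latent and the weights of the prior only influence which one is reached.

\medskip\noindent\textbf{3. Limits:} On the hypercube our bound allows $m$ defective coordinates. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient algorithm improves it by more than a constant factor (Proposition~\ref{prop:hard}). Omitting the Jacobian matters: with $m=1$, the DPS-ODE can converge to a blend that needs $d+1$ points (Proposition~\ref{prop:dps}).

\subsection{Related work}

\paragraph{Guarantees for inverse problems.} Positive results typically use structure such as local log-concavity \cite{XGP}, sparsity \cite{LXC}, weak dependence between the observed and unobserved parts \cite{ABC}, or a support of prescribed geometry \cite{ZZ}. For general bounded priors, Moitra, Risteski and Rohatgi show that linear tilts can be sampled efficiently, while negative quadratic tilts of rank one with large entries cannot \cite{MRR1}. They also solve a Wasserstein-regularized problem by a proximal step \cite{MRR2}. To our knowledge, no earlier result controls both the loss and the structure of the output of a single guided trajectory for arbitrary bounded priors and arbitrary $A$.

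\paragraph{Where guided samplers end.} The unguided flow converges to the support \cite{WWMW}. Class guidance and score mixing are studied in \cite{CGCLL,CWC,LZ}. The closest of these is the small-noise analysis of Liu and Zuazua \cite{LZ}, which includes convergence of trajectories for finite data under mixed scores. Burns and Fridovich-Keil \cite{BF} use finite data sets to diagnose failures of posterior samplers. Our contribution is a bound in terms of the number of measurements.

\paragraph{Origins of the techniques.} That a consistent blend of $m+1$ points exists, whenever a consistent blend does, is Carath\'eodory's theorem. Its version for products is the Shapley--Folkman lemma \cite{Starr}, and the same counting drives iterated rounding \cite{BeFi}. We show that the sampler performs this reduction on its own. The main proof uses a monotone indefinite quadratic form, as in Wojtkowski's invariant cone method \cite{Woj}, and can be read as a quantitative form of saddle avoidance \cite{LSJR}. The linear program behind $\mathcal V$ is the one that defines the Delaunay subdivision \cite{Rajan}. Our warm-start bound adapts the potential argument for fictitious play \cite{MS}.

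\section{The Jacobian-free \RG{} algorithm}\label{sec:alg}

\subsection{Technical preliminaries}

\subsubsection{Diffusion model basics}

Let $q$ have compact support $S\subset\R^d$. We index time by the inverse noise level $a\ge0$, so the noisy sample is $\xi=aX+g$ with $X\sim q$ and $g\sim\mathcal N(0,\Id)$. In terms of the Ornstein--Uhlenbeck process $(x_t)$ used in \cite{KSC}, $a=e^{-t}/\sqrt{1-e^{-2t}}$ and $\xi=x_t/\sqrt{1-e^{-2t}}$. The \emph{denoising posterior} is
\[
\pi_{a,\xi}(\dd s)=\exp\Bigl(a\langle\xi,s\rangle-\tfrac{a^2}{2}\norm{s}^2-\Phi(a,\xi)\Bigr)\,q(\dd s),
\]
where $\Phi$ normalizes. Its mean is the denoiser $\mu_a(\xi)$, and its covariance $C_a(\xi)$ satisfies $\nabla\mu_a=aC_a$.

The probability flow ODE reads $\dd\xi/\dd a=\mu_a(\xi)$, and its Euler discretization is DDIM \cite{DDIM}. The value of $\xi$ at $a=0$ is the \emph{latent}. For the identity-covariance mixtures of \cite{KSC}, we take $q$ to be the law of the centers. The scores of the mixture then determine $\mu_a$ for $a\le1$.

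\subsubsection{Guidance with and without the Jacobian}

In these variables, the DPS-ODE of \cite{KSC} with strength $\rho=1/\sigma^2$ is
\begin{equation}\label{eq:dps}
\dd\xi/\dd a=\mu_a(\xi)+\rho\,C_a(\xi)A^\top(y-A\mu_a(\xi)).
\end{equation}
We study the equation obtained by deleting $C_a$:
\begin{equation}\label{eq:ode}
\dd\xi/\dd a=p(\mu_a(\xi)),\qquad p(x)\triangleq x+\rho A^\top(y-Ax)=Mx+c,
\end{equation}
where $M\triangleq\Id-\rho A^\top A$ and $c\triangleq\rho A^\top y$. This takes a gradient step on the denoised estimate, as in \cite{MPGD}. For $\rho=1$ and $A$ with orthonormal rows it is the deterministic form of \cite{DDNM}. Up to the schedule of the guidance strength, it is the simplification made in the realism theorem of \cite{KSC}. Throughout, $\Lambda\triangleq\max(1,\rho\norm{A}^2)$.

The dynamics are unchanged under the substitution $(X,\xi,y)\mapsto(X-u,\ \xi-au,\ y-Au)$, which also fixes the latent. We may therefore choose the origin freely.

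\subsection{Our algorithm}

\begin{center}\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1.} \emph{Input:} a candidate $x^0$ and a measurement $(A,y)$.\\
\emph{Hyperparameters:} strength $\rho$, horizon $b$, number of steps $N$, perturbation size $\eta$.\\
Put $h=b/N$ and $a_n=nh$.
\begin{enumerate}
\item \textbf{Extract latent:} Set $\xi=bx^0$. For $n=N,\dots,1$, replace $\xi$ by $\xi-h\mu_{a_n}(\xi)$. Call the result $z^0$.
\item \textbf{Perturb:} Set $\xi_0=z\triangleq z^0+\eta g$ with $g\sim\mathcal N(0,\Id)$.
\item \textbf{Run guided DDIM:} Set $\xi_{n+1}=\xi_n+h\,p(\mu_{a_n}(\xi_n))$ for $0\le n<N$.
\item \textbf{Stop:} Independently draw $n\in\{0,\dots,N-1\}$ with probability $(2n+1)/N^2$. Return $\hat x=\mu_{a_n}(\xi_n)$.
\end{enumerate}
\end{minipage}}\end{center}

We write $\pi_n,\mu_n,C_n$ for the posterior at step $n$, its mean and its covariance, and $\hat\pi$ for the posterior at the returned step. With $w_n\triangleq h\sum_{j<n}\mu_j$,
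\begin{equation}\label{eq:state}
\xi_n=z+Mw_n+a_nc .
\end{equation}
The perturbation is needed. If $q$ is uniform on $\{\pm1\}^d$ and $x^0=0$, $y=0$, $\eta=0$, then every iterate is $0$.

\section{Theoretical guarantees}

\subsection{Boosting reward}\label{sec:reward}

\paragraph{Setup.} In Sections~\ref{sec:reward} and~\ref{sec:realism}, let $D$ bound the diameter of $S\cup\{x^0\}$, and assume
\begin{equation}\label{eq:setup}
\max_{s\in S}\norm{y-As}\le2\norm{A}D,\qquad 0<\eta\sqrt d\le bD,\qquad N\ge11\Lambda^2b^2D^2 .
\end{equation}
The first condition holds if $y$ measures a data point with noise of norm at most $\norm AD$. Since $z^0/b$ is $x^0$ minus a point of $\conv S$, we have $\norm{z^0}\le bD$. This is the only property of the inversion that we use.

\begin{theorem}[Reward]\label{thm:reward}
Assume \eqref{eq:setup}. For every distribution $\pi^*$ on $S$, with mean $x^*$,
\[
\E\norm{A\hat x-y}^2\le\norm{Ax^*-y}^2+\frac{8D^2}{\rho}+\frac{2\,\KL(\pi^*\|q)}{\rho b^2}.
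\]
\end{theorem}

The proof, in Appendix~\ref{app:reward}, rests on the energy
\[
\En(\pi)\triangleq\tr\Cov(\pi)+\rho\norm{A\,\E_\pi X-y}^2 .
\]
Along the guided flow, $a\,\En(\pi_{a,\xi})$ is the derivative of an explicit potential. Bounding the final value of the potential bounds the average energy.

\subsection{Boosting realism}\label{sec:realism}

Let $\tau_m(\pi)$ be the sum of all but the $m$ largest eigenvalues of $\Cov(\pi)$. This is the mean squared distance from $\pi$ to the best affine subspace of dimension at most $m$. Let $S^{(m+1)}$ be the set of blends of at most $m+1$ points of $S$.

\begin{theorem}[Realism]\label{thm:realism}
Assume \eqref{eq:setup}. Then
\[
\E\,\mathrm{dist}(\hat x,S^{(m+1)})^2\ \le\ \E\,\tau_m(\hat\pi)\ \le\ \varepsilon_b^2\triangleq\frac{14\,d}{b^2}\log\Bigl(1+\frac{bD}{\eta\sqrt d}\Bigr).
\]
\end{theorem}

The bound does not depend on $\rho$, so stronger guidance costs only more steps.

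To combine the two theorems, suppose $\norm A\le1$ and $y$ is a noisy measurement of $s^*\sim q$. Fix $0<\varepsilon\le D$, and let $\pi^*$ be $q$ conditioned on the $\varepsilon$-ball around $s^*$. Covering $S$ by balls of radius $\varepsilon/2$ shows that, with probability at least $1-\delta$ over $s^*$,
\[
\KL(\pi^*\|q)\le d\log(1+4D/\varepsilon)+\log(1/\delta).
\]
Take $\rho=D^2/\varepsilon^2$, $\eta=1$ and $b^2=\tilde O(d/\varepsilon^2)$. Then $\tilde O(dD^6/\varepsilon^6)$ denoiser calls give, in root mean square,
\[
\norm{A\hat x-y}\le\norm{As^*-y}+O(\varepsilon),\qquad \mathrm{dist}(\hat x,S^{(m+1)})\le\varepsilon .
\]

A blend need not be near the data: two opposite vertices of a cube blend to its center. The bound on $\tau_m$ says more, because it concerns the whole posterior.

\begin{corollary}\label{cor}
Assume \eqref{eq:setup}.
\begin{enumerate}
\item Suppose $q$ is a product over disjoint blocks of coordinates (patches). After discarding at most $m$ patches, which depend on the run, the expected squared distance from $\hat x$ to $S$ on the remaining patches is at most $\varepsilon_b^2$.
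\item Suppose $S\subseteq[-R,R]^d$ and $C_a(\xi)\preceq\kappa\diag(C_a(\xi))$ for all $a,\xi$. Let $\alpha$ be the largest squared column norm of $A$. Then a sample $\hat X\sim\hat\pi$ lies in $S$ and satisfies
\[
\E\norm{A\hat X-y}^2\le\E\norm{A\hat x-y}^2+\kappa\alpha\,(m\kappa R^2+\varepsilon_b^2).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $C=\Cov(\hat\pi)$. In Part 1, $C$ is block diagonal. Discard the blocks that carry its $m$ largest eigenvalues. The other blocks have total trace at most $\tau_m(\hat\pi)$, and this trace is the mean squared distance from $\hat x$ to a sample of $\hat\pi$ on those patches. In Part 2, the extra loss is $\tr(ACA^\top)\le\kappa\alpha\tr C$, and $\tr C\le m\kappa R^2+\tau_m(\hat\pi)$.
\end{proof}

One obtains $\hat X$ by running the unguided reverse SDE from the returned state. The hypothesis of Part 2 is a form of spectral independence \cite{ALO}, and it holds for independent patches of at most $\kappa$ coordinates. If $A$ has orthonormal rows and equal column norms, as in downsampling, then $\alpha=m/d$. For large $b$, moving to an exact data point then costs at most about $\kappa^2R^2m/d$ per measurement, which vanishes as the problem becomes more compressive.

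\subsubsection{Proof preliminaries}

Choose an orthonormal basis in which $M=\diag(M_+,-M_-,0)$, where $M_\pm$ are positive diagonal matrices of sizes $d_\pm$. Some blocks may be empty. For a $d_-\times d_+$ matrix $K$, define
\[
B_K\triangleq\begin{pmatrix}M_+^{1/2}\\ M_-^{1/2}K\\0\end{pmatrix},
\qquad
\varphi(\pi)\triangleq\min_{\norm K\le1}\tr\bigl(B_K^\top\Cov(\pi)B_K\bigr).
\]
The function $\varphi$ is continuous in $\Cov(\pi)$. Since $M_+\preceq\Id$, for $\norm K\le1$ we have $M_+\preceq B_K^\top B_K\preceq\Lambda\Id$.

\begin{lemma}\label{lem:phi}
Let $\pi$ be a distribution on $S$ with mean $x$ and covariance $C$. Then
\[
\mathrm{dist}(x,S^{(m+1)})^2\le\tau_m(\pi)\le\varphi(\pi).
\]
If $\varphi(\pi)=0$, then $v^\top Mv\le0$ for every $v$ in the range of $C$.
\end{lemma}

\begin{proof}
For $m\ge d$ the two inequalities follow from Carath\'eodory's theorem, so let $m<d$. Let $P$ project onto the top $m$ eigenvectors of $C$. The image of $S$ under
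\[
s\mapsto\bigl(P(s-x),\ \norm{(\Id-P)(s-x)}^2\bigr)\in\R^{m}\times\R
\]
has a compact convex hull that contains $(0,\tau_m(\pi))$. The lowest point $(0,t)$ of this hull lies on a supporting hyperplane, so it is a convex combination of at most $m+1$ image points. The same combination of their preimages is within $\sqrt t\le\sqrt{\tau_m(\pi)}$ of $x$, by Jensen's inequality.

Since $M$ is the identity on $\ker A$, the matrix $M_+$ has at least $d-m$ eigenvalues equal to $1$. Hence $B_KB_K^\top$ dominates a projection of rank $d-m$, and $\tr(B_KB_K^\top C)\ge\tau_m(\pi)$.

Finally, suppose $\varphi(\pi)=0$, with minimizer $K$. Every $v=(v_+,v_-,v_0)$ in the range of $C$ satisfies $B_K^\top v=0$, so $\norm{M_+^{1/2}v_+}=\norm{K^\top M_-^{1/2}v_-}\le\norm{M_-^{1/2}v_-}$.
\end{proof}

\subsubsection{Proof overview}

Without guidance, the flow expands volume at rate $a\tr C_a$. The trajectories stay in a bounded region, so the posterior variance must be small most of the time. Guidance breaks this argument, because it can contract $m$ directions at an arbitrarily large rate.

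The remedy is to measure lengths with the indefinite form $\delta^\top M^\dagger\delta$, where $M^\dagger$ is the pseudoinverse. The guided dynamics never decrease this form. Consequently a $d_+$-dimensional plane of latents evolves into a graph over the positive eigenspace of $M$, and it cannot fold. Its volume therefore has little room to grow. Yet the volume grows at a rate of order at least $a\varphi$. This yields the key lemma, proved in Appendix~\ref{app:volume}.

\begin{lemma}[Volume growth]\label{lem:volume}
Let $S$ have diameter at most $D$, and let $N\ge\Lambda b^2D^2$. For any $y$, any $z^0$ and any $\eta>0$, Steps 2 and 3 of Algorithm~1 satisfy
\[
\E\sum_{n<N}ha_n\varphi(\pi_n)\le4d\log\Bigl(1+\frac{bD}{\eta\sqrt d}\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:realism}]
The first inequality is Lemma~\ref{lem:phi}. Let $\ell\ge\log2$ denote the logarithm in the statement. A step $n\ge1$ is returned with probability at most $3n/N^2=3ha_n/b^2$, so by Lemmas~\ref{lem:phi} and~\ref{lem:volume} these steps contribute at most $12d\ell/b^2$. Step $0$ contributes at most $D^2/N^2\le1/b^2\le2d\ell/b^2$.
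\end{proof}

\subsection{What guidance computes}\label{sec:finite}

\paragraph{Setup.} Now let $S$ be finite, with diameter $D$, and let $A$ and $y$ be arbitrary. We run the ODE \eqref{eq:ode} to zero noise, without random stopping. For $x\in\conv S$, let
\[
\mathcal V(x)\triangleq\min\{\tr\Cov(\pi):\pi\text{ is a distribution on $S$ with mean }x\},\qquad
F(x)\triangleq\mathcal V(x)+\rho\norm{Ax-y}^2 .
\]
The penalty $\mathcal V$ vanishes exactly on $S$. For $S=\{\pm R\}^d$ it equals $\sum_i(R^2-x_i^2)$.

Let $\Near(u)$ be the set of points of $S$ nearest to $u\in\R^d$, and call such sets \emph{Delaunay sets}. We say that $S$ is in \emph{general position} if, for each Delaunay set $T$, the smallest sphere through $T$ passes through no other point of $S$. This holds for almost every configuration of a given size. It also holds for the hypercube, whose Delaunay sets are the vertex sets of its faces.

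\begin{theorem}\label{thm:finite}
Let $S$ be finite. For all but finitely many $\rho>0$, the solutions of \eqref{eq:ode} have the following properties.
\begin{enumerate}
\item \textbf{Convergence and reward.} For every latent, $\mu_a(\xi_a)$ converges as $a\to\infty$. Its limit $x$ satisfies $F(x)\le\rho\norm{As-y}^2+\norm{s-x}^2$ for every $s\in S$.
\item \textbf{Realism.} For Lebesgue-almost every latent, $x$ is a blend of at most $k+1$ points of $S$, where $k\le m$ is the number of singular values of $A$ that exceed $\rho^{-1/2}$.
\item \textbf{Characterization.} Suppose $S$ is in general position. For almost every latent, $x$ is a local minimizer of $F$ on $\conv S$. Conversely, every local minimizer is the limit for a nonempty open set of latents.
\item \textbf{Warm starts.} Let $x^0\in\conv S$ and $a_0>0$. If $\xi_{a_0}=a_0\,p(x^0)+z$, then
\[
F(x)\le F(x^0)+\frac{H}{a_0^2}+\frac{2D\norm z}{a_0},\qquad H\triangleq\max_{s\in S}\log\frac1{q(s)} .
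\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Part 3 is consistent with the observation in \cite{KSC} that whole neighborhoods of latents produce nearly the same reconstruction. Part 4 starts from the candidate directly, without inversion. It shows that guidance restarted at low noise leaves the combined objective at most slightly worse than the candidate's.

\subsection{Limits of the guarantees}\label{sec:limits}

The count $m+1$ is attained. Let $S$ be the vertices of a regular simplex in $\R^m$ centered at $0$, and let $A=\Id$, $y=0$ and $\rho>1$. Then $F(x)$ is a constant plus $(\rho-1)\norm x^2$, and its only local minimizer needs all $m+1$ vertices.

Defects in proportion to $m$ are unavoidable for efficient algorithms even when some data point fits $y$ exactly. On the hypercube, Theorem~\ref{thm:reward} and Corollary~\ref{cor} solve the following task with $c_0=1$, using polynomially many denoiser calls.

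\begin{proposition}\label{prop:hard}
There is a constant $c_0>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm solves the following task with probability $2/3$. Given $A\in\{0,\pm1\}^{m\times d}$ and $y\in A\{\pm1\}^d$, find $x$ with $\norm{Ax-y}\le1/2$ such that all but $c_0m$ coordinates of $x$ are within $1/10$ of $\pm1$.
\end{proposition}

Part 2 of Theorem~\ref{thm:finite} is false if the Jacobian is kept.

\begin{proposition}\label{prop:dps}
For every $d\ge3$ there are a prior on $d+1$ points of $\R^d$ and a single measurement $A\in\R^{1\times d}$ with the following property. For every sufficiently large $\rho$ there are a value $y$ and an open ball of latents from which the denoised estimate of the DPS-ODE \eqref{eq:dps} converges to a point that is not a blend of $d$ data points.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:limits}.

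\section{Outlook}

For bounded priors, Jacobian-free guidance fits the measurements while confining its departure from the data to $m$ dimensions. On finite data in general position, it locally minimizes variance plus loss.

Our notion of realism is geometric. It does not say that the output is likely under the posterior, or that it resembles the candidate. Understanding which local minimizer the inverted latent selects would explain the remaining role of inversion in \cite{KSC}. The volume argument also uses a fixed matrix $M$ and the exact derivative of the denoiser. Varying guidance schedules, nonlinear rewards and learned denoisers remain open.

\appendix

\paragraph{Roadmap for appendix.} Appendix~\ref{app:reward} proves the reward bound, and Appendix~\ref{app:volume} proves the volume growth lemma. Appendix~\ref{app:finite} treats finite data sets. Appendix~\ref{app:limits} proves the two negative results.

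\section{Proof of Theorem~\ref{thm:reward}}\label{app:reward}

Place the origin at $x^*$, so that $\norm s\le D$ on $\conv S$ and $\norm y$ is the residual of $x^*$. For a distribution $\pi$ with mean $\mu$,
\begin{equation}\label{eq:energy}
\En(\pi)=\E_\pi\norm X^2-\mu^\top M\mu-2\langle c,\mu\rangle+\rho\norm y^2 .
\end{equation}
Define the potential
\[
W_n\triangleq\tfrac12w_n^\top Mw_n+\langle z,w_n\rangle-\Phi(a_n,\xi_n)+\tfrac12\rho a_n^2\norm y^2,\qquad W_0=0 .
\]

\paragraph{One step.} Put $\Delta_n=(a_{n+1}^2-a_n^2)/2$. The posterior $\pi_{n+1}$ is proportional to $e^{f_n}\pi_n$, where
\[
f_n(s)=h\langle\xi_n+a_{n+1}p(\mu_n),s\rangle-\Delta_n\norm s^2 .
\]
So $\Phi$ increases by $\E_{\pi_n}f_n+\KL(\pi_n\|\pi_{n+1})$. By \eqref{eq:state}, the first two terms of $W_n$ increase by $h\langle\xi_n-a_nc,\mu_n\rangle+\frac{h^2}2\mu_n^\top M\mu_n$. Using $h(a_n+a_{n+1})=2\Delta_n$, $ha_{n+1}-h^2/2=\Delta_n$ and \eqref{eq:energy}, we obtain
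\begin{equation}\label{eq:step}
W_{n+1}-W_n=\Delta_n\,\En(\pi_n)-\KL(\pi_n\|\pi_{n+1}).
\end{equation}

\paragraph{Discretization error.} By \eqref{eq:setup}, $\norm{p(\mu_n)}\le3\Lambda D$, and hence $\norm{\xi_n}\le\norm z+3\Lambda bD$. So $f_n$ varies over $S$ by at most $hD(\norm z+7\Lambda bD)$. By Hoeffding's lemma, $\KL(\pi_n\|\pi_{n+1})=\log\E_{\pi_n}e^{f_n-\E_{\pi_n}f_n}$ is at most one eighth of the square of this quantity. Since $\E\norm z^2\le\norm{z^0}^2+\eta^2d\le(2bD)^2$,
\[
\E\sum_{n<N}\KL(\pi_n\|\pi_{n+1})\le\frac{81\Lambda^2b^4D^4}{8N}\le b^2D^2 .
\]

\paragraph{The final potential.} The distribution $\pi^*$ has mean zero, so the Gibbs variational principle gives $\Phi(b,\xi_N)\ge-b^2D^2/2-\KL(\pi^*\|q)$. Also $M\preceq\Id$ and $\norm{w_N}\le bD$. Therefore
\[
\E W_N\le3b^2D^2+\KL(\pi^*\|q)+\tfrac12\rho b^2\norm y^2 .
\]
Step $n$ is returned with probability $2\Delta_n/b^2$. Summing \eqref{eq:step} gives
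\[
\E\,\En(\hat\pi)\le8D^2+2\,\KL(\pi^*\|q)/b^2+\rho\norm y^2 .
\]
Since $\En(\hat\pi)\ge\rho\norm{A\hat x-y}^2$, the theorem follows. \qed

\section{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

If $d_+=0$, then $\varphi=0$. Otherwise write
\[
\xi_n=\bigl(M_+^{1/2}v_n,\ M_-^{1/2}u_n,\ \xi_n^{\,0}\bigr)
\]
in the blocks of $M$, and condition on the last two blocks of $z$. The trajectory is then a smooth function of $v_0$. The coordinates of $v_0$ are independent Gaussians with standard deviations $\sigma_i\ge\eta$. We will use that $ha_n\Lambda D^2\le1$.

\paragraph{Step 1: The surface does not fold.} Let $\delta_n$ be the difference of the trajectories started from $v_0$ and $\tilde v_0$. Then
\[
\delta_{n+1}=\delta_n+ha_nM\bar C\delta_n,
\]
where $\bar C$ is an average of posterior covariances along a segment, so $0\preceq\bar C\preceq D^2\Id$. By induction $\delta_n$ lies in the range of $M$. Since $M\succeq-\Lambda\Id$,
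\begin{equation}\label{eq:cone}
\begin{aligned}
\delta_{n+1}^\top M^\dagger\delta_{n+1}
&=\delta_n^\top M^\dagger\delta_n+2ha_n\,\delta_n^\top\bar C\delta_n+h^2a_n^2\,\delta_n^\top\bar CM\bar C\delta_n\\
&\ge\delta_n^\top M^\dagger\delta_n+ha_n\,\delta_n^\top\bar C\delta_n .
\end{aligned}
\end{equation}
Hence $\norm{v_N-\tilde v_N}^2\ge\delta_N^\top M^\dagger\delta_N\ge\norm{v_0-\tilde v_0}^2$, and $v_0\mapsto v_N$ is injective.

\paragraph{Step 2: Variance forces expansion.} Let $J_n,V_n,U_n$ be the Jacobians of $\xi_n,v_n,u_n$ with respect to $v_0$. Put
\[
G_n\triangleq J_n^\top M^\dagger J_n=V_n^\top V_n-U_n^\top U_n .
\]
Then $G_0=\Id$, and the computation \eqref{eq:cone} applied to tangent vectors gives
\[
G_{n+1}\succeq G_n+ha_nJ_n^\top C_nJ_n .
\]
In particular $\Id\preceq G_n\preceq V_n^\top V_n$. So $V_n$ is invertible, $K\triangleq U_nV_n^{-1}$ has norm at most $1$, and $J_nV_n^{-1}=B_K$. Using $G_n^{-1}\succeq V_n^{-1}V_n^{-\top}$,
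\[
\frac{\det G_{n+1}}{\det G_n}
\ge\det\bigl(\Id+ha_nC_n^{1/2}J_nG_n^{-1}J_n^\top C_n^{1/2}\bigr)
\ge\det\bigl(\Id+ha_nC_n^{1/2}B_KB_K^\top C_n^{1/2}\bigr).
\]
The matrix added to $\Id$ on the right has eigenvalues in $[0,1]$, where $\log(1+t)\ge t/2$. Its trace is at least $ha_n\varphi(\pi_n)$. Taking logarithms and summing,
\begin{equation}\label{eq:expand}
\sum_{n<N}ha_n\varphi(\pi_n)\le2\log\det G_N\le4\log|\det V_N| .
\end{equation}

\paragraph{Step 3: There is little room to expand.} By \eqref{eq:state}, $v_N-v_0$ is a constant plus $M_+^{1/2}$ times the first block of $w_N$. Since $w_N\in b\conv S$, the standard deviations $t_i$ of the coordinates of $v_N-v_0$ satisfy $\sum_it_i^2\le b^2D^2$.

Let $\gamma_0$ be the density of $v_0$. Let $\gamma_1$ be the product Gaussian density with mean $\E v_N$ and standard deviations $\sigma_i+t_i$, which are at least those of $v_N$. By Step 1 and a change of variables,
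\[
\E\Bigl[\frac{\gamma_1(v_N)\,|\det V_N|}{\gamma_0(v_0)}\Bigr]\le1 .
\]
Jensen's inequality now gives
\[
\E\log|\det V_N|\le\E\log\frac{\gamma_0(v_0)}{\gamma_1(v_N)}
\le\sum_{i\le d_+}\log\Bigl(1+\frac{t_i}{\sigma_i}\Bigr)
\le d\log\Bigl(1+\frac{bD}{\eta\sqrt d}\Bigr).
\]
The last step pads the sum with zeros to $d$ terms, and uses concavity and $\sum_it_i\le bD\sqrt d$. Combine this with \eqref{eq:expand} and remove the conditioning. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Place the origin at a least-squares solution of $Ax=y$. Then $c=0$ and $p(x)=Mx$. The vector field in \eqref{eq:ode} is smooth and bounded, so its flow between any two finite times is a diffeomorphism of $\R^d$. Along a solution, we write $\pi_a,\mu_a,C_a$ for the posterior, its mean and its covariance. Primes denote derivatives in $a$.

For $T\subseteq S$, let $L(T)$ be the span of the differences of points of $T$. The determinant of the form $M$ restricted to $L(T)$ is a polynomial in $\rho$ that equals $1$ at $\rho=0$. We exclude the finitely many roots of these polynomials, so \emph{$M$ is nondegenerate on every $L(T)$}.

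Fix $x\in\conv S$. By \eqref{eq:energy}, for every distribution $\pi$ on $S$, with mean $\tilde x$,
\begin{equation}\label{eq:taylor}
\En(\pi)=\mathrm{const}(x)+\E_\pi\norm{X-p(x)}^2-(\tilde x-x)^\top M(\tilde x-x).
\end{equation}
Call $x$ \emph{stationary} if $x\in\conv\Near(p(x))$.

\subsection{Convergence and reward}

Let $z$ be the latent and $w=\int_0^a\mu_t\,\dd t$, so that $\xi=z+Mw$. Define
\[
f=a\mu-w,\qquad e=Mf-z=aM\mu-\xi,\qquad Q=f^\top Mf-2\langle z,f\rangle .
\]

\paragraph{Step 1: $Q$ is almost monotone.} Let $\ell=\log(\pi_a/q)$. Since $S$ is finite, there is a constant $B$ with $\E_{\pi_a}\ell^2\le B$ for all $a$. Up to a term that does not depend on $s$,
\[
\ell'(s)=\langle\xi+aM\mu,s\rangle-a\norm s^2=\langle e,s\rangle+\tfrac2a\ell(s).
\]
Hence $\mu'=Ce+\frac2a\Cov(X,\ell)$. Since $f'=a\mu'$,
\[
Q'=2a\,e^\top Ce+4\Cov(\langle e,X\rangle,\ell)
\ge2a\,e^\top Ce-4\sqrt{B\,e^\top Ce}
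\ge a\,e^\top Ce-\frac{4B}a .
\]
So for $a\ge1$, the function $\tilde Q(a)\triangleq Q(a)-Q(1)+4B\log a$ is nonnegative and satisfies $\tilde Q'\ge a\,e^\top Ce\ge0$.

\paragraph{Step 2: $\tilde Q=o(a^2)$.} Let $W=\frac12w^\top Mw+\langle z,w\rangle-\Phi(a,\xi)$. Differentiating, and separately substituting $\Phi=a\langle\xi,\mu\rangle-\frac{a^2}2\E_{\pi_a}\norm X^2-\KL(\pi_a\|q)$, we get
\[
W'=a\bigl(\E_{\pi_a}\norm X^2-\mu^\top M\mu\bigr),\qquad
W=\tfrac12Q+\tfrac a2W'+\KL(\pi_a\|q).
\]
Thus $(W/a^2)'=-(Q+2\,\KL(\pi_a\|q))/a^3$. Both $W/a^2$ and $\KL(\pi_a\|q)$ are bounded for $a\ge1$, so $\int_1^\infty\tilde Q(t)t^{-3}\,\dd t<\infty$. By monotonicity,
\[
\frac{\tilde Q(a)}{2a^2}\le\int_a^\infty\frac{\tilde Q(t)}{t^3}\,\dd t\to0 .
\]

\paragraph{Step 3: Limit points.} Put $u_a=\xi_a/a$ and
\[
\gamma(a)\triangleq e^\top Ce/a^2=(M\mu_a-u_a)^\top C_a(M\mu_a-u_a).
\]
Steps 1 and 2 give $\int_a^{2a}\gamma\le\tilde Q(2a)/a^3=o(1/a)$. The function $\gamma$ is a polynomial in $(\pi_a,u_a)$. For $a\ge1$ these are bounded and have derivatives $O(a)$, so $|\gamma'|=O(a)$. If $\gamma(a)\ge\epsilon$ for a fixed $\epsilon>0$ and a large $a$, then $\int_a^{2a}\gamma=\Omega(\epsilon^2/a)$. It follows that $\gamma\to0$.

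Let $(\pi,u)$ be a limit point of $(\pi_a,u_a)$, and let $\pi$ have support $T$ and mean $x$. Since $\pi_a(s)\propto q(s)e^{-a^2\norm{s-u_a}^2/2}$, we have $T\subseteq\Near(u)$. Since $\gamma\to0$, the vector $Mx-u$ is orthogonal to $L(T)$. So $Mx$ is equidistant from the points of $T$. By nondegeneracy, at most one $x\in\aff T$ has this property.

The bounded continuous curve $\mu_a$ therefore has finitely many limit points, so it converges to some $x$. Then $u_a=z/a+Mw/a\to p(x)$. Every limit point of $\pi_a$ has mean $x$ and is supported on $\Near(p(x))$, so $x$ is stationary. Apply \eqref{eq:taylor} to such a limit point $\pi$ and to the point mass at $s\in S$. This gives
\[
F(x)\le\En(\pi)\le\rho\norm{As-y}^2+(s-x)^\top M(s-x),
\]
and Part 1 follows from $M\preceq\Id$.

\subsection{Realism}

Apply Lemma~\ref{lem:volume} with $z^0=0$ and $\eta=1$, and let $N\to\infty$. By convergence of Euler's method and bounded convergence,
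\[
\E\int_0^ba\,\varphi(\pi_a)\,\dd a\le4d\log(1+bD/\sqrt d).
\]
Divide by $b^2$, let $b\to\infty$, and use Fatou's lemma. For almost every latent,
\begin{equation}\label{eq:liminf}
\liminf_{a\to\infty}\varphi(\pi_a)=0 .
\end{equation}
So some limit point $\pi$ of $\pi_a$ has $\varphi(\pi)=0$. Let $T$ be its support. By Lemma~\ref{lem:phi} and nondegeneracy, $M$ is negative definite on $L(T)$. Since $M$ has exactly $k$ negative eigenvalues, $\dim L(T)\le k$. As $x\in\conv T$, Carath\'eodory's theorem gives Part 2.

\subsection{Characterization}

\begin{lemma}\label{lem:min}
Let $S$ be in general position. After excluding finitely many more values of $\rho$, the following hold.
\begin{enumerate}
\item Every stationary $x$ lies in the relative interior of $\conv\Near(p(x))$.
\item A point $x$ is a local minimizer of $F$ if and only if it is stationary and $M$ is negative definite on $L(\Near(p(x)))$.
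\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be a Delaunay set, and let $o\in\aff T$ be the center of the smallest sphere through it. There is a unique $x_T\in\aff T$ with $p(x_T)-o\perp L(T)$, that is, with $p(x_T)$ equidistant from $T$. It is a rational function of $\rho$, and $p(x_T)=o$ at $\rho=0$. For $t\in T$ and $s\in S\setminus T$, the rational function $\norm{s-p(x_T)}^2-\norm{t-p(x_T)}^2$ is nonzero at $\rho=0$, by general position. We exclude its zeros.

Let $x$ be stationary. Let $T$ consist of the points of $\Near(p(x))$ on the smallest face of $\conv\Near(p(x))$ that contains $x$. Moving $p(x)$ slightly in a direction that exposes this face shows that $T$ is a Delaunay set. So $x=x_T$, and our choice of $\rho$ forces $T=\Near(p(x))$. This proves the first claim.

For the second, \eqref{eq:taylor} gives
\[
F(\tilde x)=\mathrm{const}+Z(\tilde x)-(\tilde x-x)^\top M(\tilde x-x),
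\]
where $Z(\tilde x)$ is the minimum of $\E_\pi\norm{X-p(x)}^2-\mathrm{dist}(p(x),S)^2$ over $\pi$ with mean $\tilde x$. Write $T=\Near(p(x))$. The function $Z$ is convex and nonnegative, and vanishes exactly on $\conv T$.

Suppose $x$ is a local minimizer. Then $Z(x)=0$, since otherwise moving toward $\conv T$ decreases $F$ to first order. So $x$ is stationary. Moving within $\conv T$ shows that $M\preceq0$ on $L(T)$, and nondegeneracy makes this strict.

Conversely, suppose $x$ is stationary and $M\prec0$ on $L(T)$. Write $\tilde x-x=v+v^\perp$ with $v\in L(T)$ and $v^\perp\perp L(T)$. A distribution with mean $\tilde x$ puts mass at least $\norm{v^\perp}/D$ outside $T$, so $Z(\tilde x)\ge c_1\norm{v^\perp}$ for a constant $c_1>0$. Hence
\[
F(\tilde x)-F(x)\ge\bigl(c_1-3\norm M\norm{\tilde x-x}\bigr)\norm{v^\perp},
\]
which is nonnegative for $\tilde x$ near $x$.
\end{proof}

Fix a stationary $x$. Let $T=\Near(p(x))$, and let $P$ project onto $L(T)$. For $\theta\in L(T)$, let $\chi(\theta)$ be the mean of the distribution on $T$ proportional to $q(s)e^{\langle\theta,s\rangle}$. The mean map $\chi$ of this exponential family is a diffeomorphism from $L(T)$ onto the relative interior of $\conv T$, with positive definite derivative \cite[Chapter~3]{Brown}. Let $\theta^*=\chi^{-1}(x)$. Put $\zeta=\xi-a\,p(x)$ and $\theta_a=aP\zeta$. Then
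\begin{equation}\label{eq:local}
\zeta'=M(\mu_a-x),\qquad
\pi_a(s)\propto q(s)\exp\bigl(a\langle\zeta,s\rangle-\tfrac{a^2}2\norm{s-p(x)}^2\bigr).
\end{equation}
In particular, $\pi_a$ conditioned on $T$ has mean $\chi(\theta_a)$.

\paragraph{Almost every limit is a local minimizer.} Suppose $\mu_a\to x$. Then $\pi_a(T)\to1$, so $\chi(\theta_a)\to x$ and $\theta_a\to\theta^*$. Thus $\pi_a$ converges to a distribution whose support is all of $T$. If \eqref{eq:liminf} holds, Lemma~\ref{lem:phi} and nondegeneracy give $M\prec0$ on $L(T)$. Now apply Lemma~\ref{lem:min}.

\paragraph{Every local minimizer is reached.} Let $x$ be a local minimizer. Then $\Gamma\triangleq-PM|_{L(T)}$ is positive definite. Put
\[
r(a)^2=(\theta_a-\theta^*)^\top\Gamma^{-1}(\theta_a-\theta^*),
\]
with $r=0$ if $T$ is a single point. Let $a_0$ be large, and consider times $a\ge a_0$ at which $\norm\zeta\le2$ and $r\le a^{-3/2}$. By \eqref{eq:local}, the mass outside $T$ is $e^{-\Omega(a^2)}$. So $\mu_a=\chi(\theta_a)+O(a^{-2})$, and
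\[
\theta_a'=-a\,\Gamma(\chi(\theta_a)-x)+O(1/a).
\]
Near $\theta^*$ we have $\langle\theta_a-\theta^*,\chi(\theta_a)-x\rangle\ge c_2r^2$ for a constant $c_2>0$. Hence $r'\le-c_2ar+O(1/a)$ whenever $r>0$.

At $r=a^{-3/2}$ this bound is smaller than the derivative of $a^{-3/2}$, so $r$ cannot reach that barrier from below. Also $\norm{\zeta'}=O(a^{-3/2})$, so $\zeta$ moves by $O(a_0^{-1/2})<1$ in total. Therefore, if $\norm\zeta<1$ and $r<a_0^{-3/2}$ at time $a_0$, the two conditions hold forever and $\mu_a\to x$.

These initial conditions form an open set, which contains $\zeta=\theta^*/a_0$. Its preimage under the flow is a nonempty open set of latents. This proves Part 3.

\subsection{Warm starts}

Let $\pi^0$ have mean $x^0$ and satisfy $\En(\pi^0)=F(x^0)$. Put
\[
\bar\pi_a=\frac1a\Bigl(a_0\pi^0+\int_{a_0}^a\pi_t\,\dd t\Bigr),
\]
and let $\bar x_a$ be its mean. Then $\xi_a/a=p(\bar x_a)+z/a$ and $\bar\pi_a'=(\pi_a-\bar\pi_a)/a$. By \eqref{eq:taylor},
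\[
\frac{\dd}{\dd a}\En(\bar\pi_a)
=\frac1a(\E_{\pi_a}-\E_{\bar\pi_a})\norm{X-p(\bar x_a)}^2
\le\frac1a(\E_{\pi_a}-\E_{\bar\pi_a})\norm{X-\xi_a/a}^2+\frac{2D\norm z}{a^2}.
\]
The posterior $\pi_a$ minimizes $\frac{a^2}2\E_\pi\norm{X-\xi_a/a}^2+\KL(\pi\|q)$. Comparing it with the point mass at a nearest data point bounds the first term on the right by $2H/a^3$. Integrate from $a_0$ to $\infty$. By Part 1, every limit point of $\bar\pi_a$ has mean $x$, and hence energy at least $F(x)$. This proves Part 4. \qed

\section{Deferred proofs from Section~\ref{sec:limits}}\label{app:limits}

\subsection{Proof of Proposition~\ref{prop:hard}}

We use the following theorem of Feige \cite{Feige}. Consider 3-CNF formulas with three distinct variables in each clause and five occurrences of each variable. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.

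Given such a formula with $m$ clauses, encode truth values as $\pm1$. For a clause with literals $l_1,l_2,l_3$, introduce two new coordinates $u,u'$ and the measurement
\[
l_1+l_2+l_3+u+u'=1 .
\]
This has a solution $u,u'\in\{\pm1\}$ exactly when the clause is satisfied. If the clause is violated, the left side is at most $-1$.

Suppose the formula is satisfiable, and let $x$ solve the task with $c_0=\epsilon_0/10$. Round $x$ to signs. In all but $5c_0m$ clauses, all five coordinates move by at most $1/10$. The rounded left side is then at least $0$, so the clause is satisfied. The rounded assignment thus violates at most an $\epsilon_0/2$ fraction of the clauses. Checking for such an assignment distinguishes the two cases. \qed

\subsection{Proof of Proposition~\ref{prop:dps}}

Let $\omega_1,\dots,\omega_{d-1}\in\R^{d-2}$ be unit vectors forming a regular simplex centered at $0$. Let $S$ consist of the $d+1$ affinely independent unit vectors
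\[
s_\pm=\bigl(\tfrac14,\pm\tfrac{\sqrt{15}}4,0\bigr),\qquad
s_j=\bigl(\tfrac34,0,\tfrac{\sqrt7}4\omega_j\bigr).
\]
Define the prior $q$ and signed weights $\beta$ by
\[
q(s_+)=\tfrac9{10},\quad q(s_-)=\tfrac1{20},\quad q(s_j)=\tfrac1{20(d-1)},\qquad
\beta(s_\pm)=\tfrac34,\quad\beta(s_j)=-\tfrac1{2(d-1)} .
\]
Then $\sum_s\beta(s)=1$ and $\sum_s\beta(s)s=0$. The mean of $q$ is $\bar x=(\frac{11}{40},\frac{17\sqrt{15}}{80},0)$. By affine independence there is a vector $g$ with $\beta(s)/q(s)=1+\langle g,s-\bar x\rangle$ on $S$. Take $A=g^\top$ and $y=\langle g,\bar x\rangle+1/\rho$.

Since $S$ lies on the unit sphere, the posterior depends only on $\theta=a\xi$. Let $\chi(\theta)$ be its mean. Then \eqref{eq:dps} reads $\xi'=\nabla\Psi(a\xi)$, where
\[
\Psi(\theta)=\log\E_qe^{\langle\theta,X\rangle}-\tfrac\rho2\bigl(y-\langle g,\chi(\theta)\rangle\bigr)^2 .
\]
With $C=\Cov(q)$, we have $\nabla\Psi(0)=\bar x+Cg=\sum_s\beta(s)s=0$. Moreover,
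\[
\nabla^2\Psi(0)=\sum_s\beta(s)(s-\bar x)(s-\bar x)^\top-\rho\,Cgg^\top C
=\Sigma-(\rho-1)\bar x\bar x^\top,
\]
where
\[
\Sigma=\sum_s\beta(s)ss^\top=\diag\Bigl(-\tfrac3{16},\ \tfrac{45}{32},\ -\tfrac7{32(d-2)}\Id\Bigr).
\]
We have $\frac{45}{32}\bar x_1^2<0.11<0.12<\frac3{16}\bar x_2^2$, so $\Sigma$ is negative definite on $\bar x^\perp$. Hence $\nabla^2\Psi(0)\prec0$ for all large $\rho$.

Fix such a $\rho$. There are $c_3,r_0>0$ with $\langle\theta,\nabla\Psi(\theta)\rangle\le-c_3\norm\theta^2$ for $\norm\theta\le r_0$. As long as $\norm{a\xi}\le r_0$, the solution from latent $z$ therefore satisfies
\[
\norm{a\xi}\le\norm z\,ae^{-c_3a^2/2}\le\norm z/\sqrt{c_3}.
\]
If $\norm z<r_0\sqrt{c_3}$, this bound holds for all $a$. So $\theta\to0$, and the denoised estimate converges to $\bar x$. This point is interior to the simplex $\conv S$, so it is not a blend of $d$ points of $S$. \qed

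\end{document}
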